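# Order-Optimal Storage for Differentially Private Distributed Mismatch Tracking over an Unbounded Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distributed allocation of one resource whose private demands change in every period, against an attacker who reads all messages. Each of $n$ agents has a battery of size $b$, and the network has a passive shared battery of size $B$. We require pure $\epsilon$-differential privacy, over an unbounded horizon, for a change of size $\delta$ in one demand in one period. Up to absolute constant factors in $b$ and $B$, we determine all pairs $(b,B)$ that allow an average supply-demand mismatch of at most $\delta\sqrt n\,e^{-k}$. The result holds for every $n$, every $\epsilon\le1$ and every $k\ge k_0+4\ln(1/\epsilon)$, where $k_0$ is an absolute constant. It assumes ideal batteries, unconstrained generation, and agents who share no secrets and learn about each other only through messages. Shared storage alone must have size of order $(\delta/\epsilon)\sqrt n\,k^2$, and local storage alone must have size of order $(\delta/\epsilon)k^2$. In an intermediate regime the product $bB$ is of order $(\delta/\epsilon)^2k^4$. The converse covers all interactive algorithms. It rests on a Gaussian lower bound for the error tails of private continual counting.

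## I. Introduction

In the distributed resource allocation problem (DRAP), agents such as microgrids exchange messages in order to meet their total demand at least cost. The messages reveal local consumption, and hence the habits of consumers. Differential privacy [1] limits this disclosure whatever the attacker already knows.

Wu, Zhu, Liu and Guan [2] proposed the private mismatch tracking algorithm diff-DMAC; related algorithms appear in [3], [4]. As noted in [2], noise accumulates in the mismatch tracker, so diff-DMAC lets it decay geometrically. This protects one static instance. The microgrids that motivate [2], however, have fluctuating net loads and never stop operating. Fresh demands need fresh noise, and the accumulated noise is energy that must be stored, spilled or supplied from reserves. We ask how much storage this requires.

Batteries have been used to add private noise to a household's meter readings [5], [6], and private dynamic consensus has been used to coordinate battery networks [7]. The closest mathematical work concerns continual counting. Over $T$ periods, the binary tree mechanism [8], [9] has mean square error $O(\log^3T)$ and maximum error $O(\log^2T)$ under pure privacy. Lower bounds of $\Omega(\log^2T)$ and $\Omega(\log T)$, respectively, were given in [10] and [8]. The recent preprint [11] addresses the optimality of the tree for the maximum error of one counter. For a single sum over $n$ agents, error of order $\sqrt n$ is necessary [12], [13].

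Bounds of these kinds do not settle the storage question. They allow different agents to make their large errors at different times, and they do not say how much error is left after a local battery has absorbed what it can.

In this paper we determine the whole trade-off, in the model of Section II. Put $\sigma=(\delta/\epsilon)k^{3/2}$ and

$$
\Phi(z)=\begin{cases}\max\big\{\sqrt{nk}\,e^{-z^2},\ \min\{\sqrt{nk},\,k/z\}\big\},&0\le z<\sqrt k,\\[2pt]0,&z\ge\sqrt k.\end{cases}
$$

For $\epsilon\le1$ and $k\ge k_0+4\ln(1/\epsilon)$, the least shared storage $B^\star(b)$ that allows mismatch $\delta\sqrt n\,e^{-k}$ satisfies

$$
c\,\sigma\,\Phi(Cb/\sigma)\ \le\ B^\star(b)\ \le\ C\,\sigma\,\Phi(cb/\sigma).\tag{1}
$$

The upper bound uses the tree mechanism. The main contribution is the converse. Theorem 3 shows that, for suitable random demands and at most times, any private algorithm leaves an agent's cumulative demand with tails at least as heavy as those of a Gaussian of standard deviation $c\sigma$, out to $c\sqrt k$ standard deviations. It also shows that the tree mechanism is order-optimal for distributed continual counting over the corresponding range of confidence levels (Corollary 1). We claim no priority for the mean square and maximum error orders of a single counter.

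Two devices in the proof are adapted from discrepancy theory. The random descent in Lemma 2 is a form of Riesz product, as used by Halász [14]. The recursion in Lemma 3 is a smoothed form of the recursion on ranges in [15]. The use of conditional independence follows [12], [13].

Section II gives the model and Section III the algorithm. Section IV bounds its mismatch. Section V proves its privacy and the converse. Section VI draws consequences, and Section VII concludes.

*Notation:* $[x]_a$ is the projection of $x$ onto $[-a,a]$, $x_+=\max\{x,0\}$, and $k/0=\infty$. The $j$th unit vector is $e_j$. $\mathrm{Lap}(a)$ has density $e^{-|x|/a}/(2a)$ and moment generating function $(1-a^2s^2)^{-1}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The absolute constant $k_0$ is chosen last, sufficiently large.

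## II. Problem Formulation

Agents $1,\dots,n$ communicate over a connected undirected graph. In period $t=1,2,\dots$, agent $i$ has a private demand $d_i(t)\in[0,\bar d]$, where $\bar d\ge\delta$, and generates $x_i(t)\in\mathbb R$ at a public strongly convex cost $f_i$. Without privacy, the agents would solve in each period

$$
\min_{x\in\mathbb R^n}\ \sum_i f_i(x_i)\quad\text{s.t.}\quad\sum_i x_i=\sum_i d_i(t).\tag{2}
$$

Agent $i$ has a battery with level $\ell_i(t)\in[-b,b]$, measured from half charge. The shared battery has level $\ell_0(t)\in[-B,B]$. All levels start at zero, and the batteries have no losses or rate limits. The mismatch that storage does not cover is

$$
u(t)=\sum_{i=1}^n\big(x_i(t)-d_i(t)\big)-\sum_{i=0}^n\big(\ell_i(t)-\ell_i(t-1)\big).\tag{3}
$$

*Assumption 1:* The agents have independent private random coins and exchange finitely many messages per period. Each message of agent $i$, and each level $\ell_i(t)$, is a measurable function of its own demands, its own coins and the preceding messages. The dispatch $x(t)$ is a function of the messages. The shared battery may follow any rule, but it sends no messages.

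As in [2], the agents therefore learn the global imbalance only by communicating. The condition on $x(t)$ holds whenever the generators respond to a communicated price.

*Definition 1:* Two demand profiles are $\delta$-adjacent if they differ in one entry $d_i(t)$, by at most $\delta$. An algorithm is $\epsilon$-differentially private if its infinite transcript $\mathcal T$ of messages satisfies

$$
\mathbb P_d(\mathcal T\in\mathcal O)\le e^\epsilon\,\mathbb P_{d'}(\mathcal T\in\mathcal O)
$$

for all adjacent $d,d'$ and all measurable $\mathcal O$.

Translating a cost function is equivalent, by a change of variable, to changing a demand. Definition 1 is thus the counterpart of the adjacency in [2] for an arbitrary single period.

*Definition 2:* The average mismatch of an algorithm is

$$
w=\limsup_{T\to\infty}\ \sup_d\ \frac1T\sum_{t=1}^T\mathbb E|u(t)|.
$$

$B^\star(b)$ is the infimum of the $B\ge0$ for which some $\epsilon$-differentially private algorithm has $w\le\delta\sqrt n\,e^{-k}$.

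The factor $\delta\sqrt n$ is the natural fluctuation of $n$ independent demands of size $\delta$.

*Assumption 2:* $0<\epsilon\le1$ and $k\ge k_0+4\ln(1/\epsilon)$.

Both assumptions are in force throughout.

## III. Algorithm Development

Independent noise of constant size accumulates like a random walk. We instead use the tree noise of [8], [9], and restart it periodically.

Let $H=\lceil5k\rceil$. Divide time into epochs of length $P=2^{H-1}\ge e^{3k}$, and number the periods of an epoch $1,\dots,P$. For each dyadic interval $J$ of the epoch, agent $i$ draws an independent $\eta_{i,J}\sim\mathrm{Lap}(H\delta/\epsilon)$. The binary expansion of $t$ partitions $\{1,\dots,t\}$ into at most $H$ dyadic intervals. Let $\zeta_i(t)$ be the sum of their noises, with $\zeta_i(0)=0$.

**Algorithm 1** (period $t$ of an epoch)

1. Agent $i$ announces $\tilde d_i(t)=d_i(t)+\zeta_i(t)-\zeta_i(t-1)$.
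2. The agents sum the announcements along a spanning tree and solve (2) with $\tilde d$ in place of $d$.
3. If $t<P$, agent $i$ sets $\ell_i(t)=[\zeta_i(t)]_b$. The shared battery sets $\ell_0(t)=\big[\sum_{i\ge1}(\zeta_i(t)-\ell_i(t))\big]_B$.
4. If $t=P$, all batteries return to zero.

The sum in Step 3 is the net energy delivered to the common bus since the epoch began, so the shared battery needs no individual data.

*Proposition 1:* Let $o(t)=\sum_{i\ge1}\zeta_i(t)-\sum_{i\ge0}\ell_i(t)$. Algorithm 1 satisfies

$$
w\le2\max_{t<P}\mathbb E|o(t)|+\frac{2\sqrt{2n}\,H\delta}{\epsilon P}.
$$

*Proof:* By (3), $u(t)=o(t)-o(t-1)$ within an epoch, with $o(0)=0$. Also, $o(P)$ is a sum of $n$ independent $\mathrm{Lap}(H\delta/\epsilon)$ variables. ∎

*Lemma 1:* For $|s|\le\sqrt k/9$, we have $\mathbb E\,e^{s\zeta_i(t)/\sigma}\le e^{500s^2}$.

*Proof:* The variable $\zeta_i(t)/\sigma$ is a sum of at most $6k$ independent Laplace variables of scale at most $6/\sqrt k$. Apply $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$. ∎

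## IV. Mismatch Analysis for Algorithm 1

*Theorem 1:* There is an absolute constant $C$ such that Algorithm 1 has $w\le\delta\sqrt n\,e^{-k}$ whenever $B\ge C\sigma\Phi\big(b/(300\sigma)\big)$.

*Proof:* Assumption 2 gives $1/\epsilon\le e^{k/4}$. By Proposition 1, it suffices to prove

$$
\mathbb E|o(t)|\le C\sigma\sqrt n\,e^{-3k/2},\qquad t<P.\tag{4}
$$

Put $\gamma=b/\sigma$, $X_i=\zeta_i(t)/\sigma$ and $Y_i=X_i-[X_i]_\gamma$. The $Y_i$ are independent and symmetric, and $|o(t)|/\sigma=(|\sum_iY_i|-B/\sigma)_+$.

Suppose first that $\gamma\le250\sqrt k$. Put $v=\gamma/8000$, so that $1+2v\le\sqrt k/9$. We have $X_i^2\le2e^{|X_i|}$ and $\mathbf 1\{|X_i|>\gamma\}\le e^{v(|X_i|-\gamma)}$. For $0\le s\le v$, Lemma 1 therefore gives

$$
\mathbb E\big[Y_i^2e^{s|Y_i|}\big]\le4e^{-v\gamma+500(1+2v)^2}\le Ce^{-\gamma^2/16000}.\tag{5}
$$

Define

$$
s_1=\tfrac19\sqrt{k/n},\qquad s_2=\min\big\{v,\ \sqrt{k/n}\,e^{\gamma^2/32000}\big\}.
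$$

Both values satisfy $n\ln\mathbb E\,e^{sY_i}\le C'k$ for an absolute constant $C'$. For $s_1$, this follows from symmetry, $|Y_i|\le|X_i|$ and Lemma 1. For $s_2$, it follows from (5) and $\cosh y\le1+y^2e^{|y|}$.

Take $s=\max\{s_1,s_2\}$. If $B/\sigma\ge(C'+2)k/s$, then $y_+\le e^{sy}/s$ yields

$$
\mathbb E|o(t)|/\sigma\le2e^{-2k}/s\le18\sqrt n\,e^{-2k}.
$$

Since $k/s\le C\Phi(\gamma/300)$, this proves (4).

Now let $\gamma>250\sqrt k$. As $|Y_i|$ is nonincreasing in $\gamma$, (5) gives $\mathbb EY_i^2\le Ce^{-3k}$. Hence (4) holds even for $B=0$. ∎

## V. Differential Privacy and Its Storage Cost

*Theorem 2:* Algorithm 1 is $\epsilon$-differentially private.

*Proof:* Every message is a function of the noisy sums $\sum_{t\in J}d_i(t)+\eta_{i,J}$. An adjacent change moves $H$ of these sums, each by at most $\delta$. Each of their densities changes by a factor of at most $e^{\epsilon/H}$. ∎

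The rest of this section treats an arbitrary private algorithm.

### A. Distributions that are stable under unit shifts

Fix $M=10^8$ and an integer $K\ge1$, and let $N=(4M)^K$. We subdivide $\{1,\dots,N\}$ recursively.

- The whole interval is the *block* of level $0$.
- A block of level $h<K$ is cut into $M$ equal consecutive *cells* of level $h$.
- A cell $I$ is cut into four equal consecutive quarters $I_1,I_2,I_3,I_4$. These are the blocks of level $h+1$.

The blocks of level $K$ are single points. For numbers $a_I$ indexed by cells, write

$$
\langle a_I\rangle=\frac1K\sum_I\frac{|I|}N\,a_I
$$

for the average over a uniform level and a uniform cell of that level.

Call a probability mass function $\rho$ on $\mathbb Z^N$ *$\beta$-stable* if $\rho(v+e_j)\ge e^{-\beta}\rho(v)$ for all $v$ and $j$.

*Lemma 2:* Let $\theta$ have a $\beta$-stable law $\rho$. For every cell $I$, let $F_I:\mathbb Z^N\to\mathbb R$ satisfy:

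- (i) $F_I$ depends only on the coordinates in $I_1\cup I_2\cup I_3$;
- (ii) $|F_I(v+e_j)-F_I(v)|\le1$ for all $v,j$;
- (iii) $F_I(v+e_j)=F_I(v)+1$ for all $v$ and all $j\in I_2$.

Then for every $r\ge1$,

$$
\bar p:=\big\langle\mathbb P(|F_I(\theta)|\le r)\big\rangle\le\frac{96\beta r}{K}+\frac{98}{\sqrt M}.
$$

*Proof:* We construct a random coordinate $\tau$ that becomes more likely to be selected when $\theta_\tau$ is increased. Stability limits the size of this effect.

Let $\chi$ equal $1$ on $[-r,r]$, vanish outside $[-2r,2r]$, and be linear in between. Let $\varphi(x)=[x/(3r)]_1$. Since $r\ge1$,

$$
\frac{\chi(x)}{3r}\le\varphi(x+1)-\varphi(x)\le\frac13.\tag{6}
$$

*Step 1: noisy block averages.* For each block $J$ of level below $K$, define

$$
A_J(v)=\frac1M\sum_{I\text{ a cell of }J}\chi(F_I(v)),\qquad\hat A_J=A_J(\theta)+W_J,
$$

where the sum is over the $M$ cells into which $J$ is cut. The $W_J$ are independent $\mathrm{Lap}(M^{-1/2})$ variables, independent of $\theta$. Let $g(\alpha\mid v)$ be the density of $\hat A$ given $\theta=v$. By (i) and (ii), adding $e_j$ changes at most $K$ of the $A_J$, each by at most $1/(Mr)$. Hence

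$$
g(\alpha\mid v+e_j)\ge e^{-K/(r\sqrt M)}\,g(\alpha\mid v).\tag{7}
$$

*Step 2: a random descent.* Given $(\theta,\hat A)$, start at the block of level $0$. In the current block, choose one of its $M$ cells uniformly, say $I$. Then move to $I_1,I_2,I_3,I_4$ with respective probabilities

$$
\frac14,\quad\frac{1+\psi_I}4,\quad\frac14,\quad\frac{1-\psi_I}4,
$$

where

$$
\psi_I=\frac{\varphi(F_I(\theta))-m_I(\hat A)}4,\qquad
m_I(\hat A)=\mathbb E\big[\varphi(F_I(\theta))\mid\hat A,\ I\text{ is visited}\big].
$$

The functions $m_I$ are defined level by level from the top. We have $|\psi_I|\le1/2$, so every cell is visited with positive probability.

Let $J^h$ and $I^h$ be the block and cell visited at level $h$, and let $\tau$ be the final point. Write $\pi(j\mid v,\alpha)$ for the probability that $\tau=j$ given $\theta=v$ and $\hat A=\alpha$. Then

$$
\pi(j\mid v,\alpha)\le(3/2)^K/N.\tag{8}
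$$

By the choice of $m_I$, the descent is uniform conditionally on $\hat A$ alone. In particular, $J^h$ is uniform and independent of $\hat A$.

*Step 3: the visited cells are typical.* This independence gives $\sum_{h<K}\mathbb E\hat A_{J^h}\ge K\bar p$.

The descent may be correlated with the noises $W_J$. However, $\mathbb E\,e^{\sqrt MW_J/2}=4/3$, so (8) gives

$$
\mathbb E\exp\Big(\frac{\sqrt M}2\sum_{h<K}W_{J^h}\Big)\le(3/2)^K(4/3)^K=2^K.
$$

By Jensen's inequality, $\sum_h\mathbb EW_{J^h}\le2K/\sqrt M$. Given $(\theta,J^h)$, the cell $I^h$ is uniform in $J^h$. Therefore

$$
\sum_{h<K}\mathbb E\,\chi(F_{I^h}(\theta))=\sum_{h<K}\mathbb EA_{J^h}(\theta)\ge K\big(\bar p-2/\sqrt M\big).\tag{9}
$$

*Step 4: shifting the selected coordinate.* The joint density of $(\theta,\hat A,\tau)$ is

$$
f(v,\alpha,j)=\rho(v)\,g(\alpha\mid v)\,\pi(j\mid v,\alpha).
$$

Reindexing $v$ separately for each $j$ shows that $f(v+e_j,\alpha,j)$ also has total mass one. By Jensen's inequality,

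$$
\mathbb E\ln\frac{f(\theta+e_\tau,\hat A,\tau)}{f(\theta,\hat A,\tau)}\le0.\tag{10}
$$

The factor $\rho$ contributes at least $-\beta$ to (10). By (7), the factor $g$ contributes at least $-K/(r\sqrt M)$.

Consider the factor of $\pi$ at a visited cell $I$. The value $m_I(\hat A)$ is the same in the numerator and the denominator. If $\tau\in I_1\cup I_3$, the factor is constant. If $\tau\in I_4$, it is unchanged by (i). If $\tau\in I_2$, then by (iii) and (6), $\psi_I$ increases by an amount

$$
a\in\big[\chi(F_I(\theta))/(12r),\ 1/12\big]
$$

that does not depend on the position of $\tau$ in $I_2$. Given $(\theta,\hat A)$ and the visit to $I$, the expected contribution is thus

$$
\frac{1+\psi_I}4\ln\Big(1+\frac a{1+\psi_I}\Big)\ge\frac a8\ge\frac{\chi(F_I(\theta))}{96r}.
$$

Summing over levels and using (9) and (10), we obtain

$$
\frac{K(\bar p-2/\sqrt M)}{96r}\le\beta+\frac K{r\sqrt M}.
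$$

This rearranges to the claim. ∎

Lemma 2 gives fluctuations of order $K/\beta$ at most levels. The next lemma adds them up.

*Lemma 3:* Let $0<\beta\le3$, $K\ge3\cdot10^4$, $r=K/(10^4\beta)$ and $0<\lambda\le1/r$. Let $\theta,\theta'$ be independent, with the same $\beta$-stable law and finite means. Put $\Delta(j)=\sum_{j'\le j}(\theta_{j'}-\theta'_{j'})$. Then

$$
\mathbb E\,e^{\lambda\Delta(j)}\ge e^{\lambda^2r^2K/40}\tag{11}
$$

for all but at most $N/16$ indices $j$.

*Proof:* Let $S$ be the set of indices at which (11) fails, and suppose that $\nu=|S|/N>1/16$. For a block or cell $J$, let $\nu_J=|S\cap J|/|J|$. If $\nu_J>0$, define

$$
Q_J=\ln\Big(\frac1{|S\cap J|}\sum_{j\in S\cap J}e^{\lambda\Delta(j)}\Big).
$$

For a cell $I$, let $\mu_I=\min\{\nu_{I_1},\nu_{I_3}\}$. Set $F_I=(Q_{I_3}-Q_{I_1})/\lambda$ if $\mu_I>0$, and $F_I=\sum_{j\in I_2}\theta_j$ otherwise.

Increasing $\theta_j$ by one increases $Q_J/\lambda$ by $1$ if $j$ precedes $J$, by $0$ if $j$ follows $J$, and by a number in $[0,1]$ if $j\in J$. So for each fixed $\theta'$, the $F_I$ satisfy (i)–(iii). Lemma 2 gives

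$$
\big\langle\mathbb P(|F_I|\le r)\big\rangle\le0.0194.
$$

Along a uniform descent, the densities $\nu_J$ form a martingale with values in $[0,1]$. Orthogonality of its increments gives $\langle\sum_{l=1}^4(\nu_{I_l}-\nu_I)^2\rangle\le1/K$. Hence $\langle\mu_I\rangle\ge\nu-K^{-1/2}$, and

$$
\big\langle\mu_I\,\mathbb P(|F_I|>r)\big\rangle\ge\nu-0.01-0.0194\ge\nu/2.\tag{12}
$$

For a block $J$, Jensen's inequality gives $|S\cap J|Q_J\ge\sum_I|S\cap I|Q_I$, where $I$ runs over its $M$ cells. Terms of weight zero are omitted. For a cell $I$, first combine equal weights from its first and third quarters by the identity

$$
e^{Q_{I_1}}+e^{Q_{I_3}}=2e^{(Q_{I_1}+Q_{I_3})/2}\cosh(\lambda F_I/2).
$$

Jensen's inequality then gives

$$
|S\cap I|\,Q_I\ge\sum_{l=1}^4|S\cap I_l|\,Q_{I_l}+\frac{|I|\mu_I}2\ln\cosh\frac{\lambda F_I}2.
$$

Let $Q$ be the value for the whole interval. Summing these inequalities yields

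$$
|S|\,Q\ge\lambda\sum_{j\in S}\Delta(j)+\frac{NK}2\Big\langle\mu_I\ln\cosh\frac{\lambda F_I}2\Big\rangle.
$$

Now $\mathbb E\Delta(j)=0$, and $\ln\cosh(\lambda r/2)\ge\lambda^2r^2/10$ because $\lambda r\le1$. With (12), this gives $\mathbb EQ\ge\lambda^2r^2K/40$. But the definition of $S$ implies $\mathbb EQ\le\ln\mathbb Ee^Q<\lambda^2r^2K/40$, a contradiction. ∎

### B. What the messages leave unknown

Rescale so that $\delta=1$. Choose

$$
K=\Big\lfloor\frac{k}{8\ln(4M)}\Big\rfloor,\qquad N=(4M)^K\le e^{k/8},\qquad R=\lceil k/\epsilon\rceil.
$$

Divide time into *windows* of $N$ *slots*, each slot having $2R$ periods. The length of a window is

$$
L=2RN\le e^{k/4}/\epsilon.\tag{13}
$$

For every agent and slot, draw an independent integer $\theta$ with $\mathbb P(\theta=v)\propto e^{-\epsilon|v|}$. The agent's demand is $1$ in the first $R+[\theta]_R$ periods of the slot, and $0$ in the others.

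Fix a window, and let $\theta_i\in\mathbb Z^N$ collect agent $i$'s integers in it. For the analysis only, we give the attacker additional information. Let $Z$ consist of:

- the whole transcript;
- all integers $\theta$ from earlier windows;
- an auxiliary release for every agent, in this and each earlier window.

An auxiliary release lists the dyadic sums of the agent's $N$ integers, padded with zeros to length $P$, each with fresh $\mathrm{Lap}(H/\epsilon)$ noise. Let $\omega_i$ collect all of agent $i$'s integers, coins and auxiliary noises.

*Lemma 4:* Given $Z$, almost surely, $\omega_1,\dots,\omega_n$ are independent, and the law of each $\theta_i$ is $3\epsilon$-stable with finite means.

*Proof:* The $\omega_i$ are initially independent. The entries of $Z$ can be listed so that each is a function of one $\omega_i$ and of earlier entries. Conditioning on such an entry changes only one factor of a product law. Independence follows by induction and martingale convergence.

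Next, fix all integers other than $\theta_i$, and change $\theta_i$ from $v$ to $v+e_j$. At most one demand changes, by one. The prior probability, the law of the transcript and the law of the auxiliary release each change by a factor of at most $e^\epsilon$. The last two are independent given the integers. Averaging over the other integers gives

$$
\mathbb P(\theta_i=v+e_j,\ Z\in\mathcal O)\ge e^{-3\epsilon}\,\mathbb P(\theta_i=v,\ Z\in\mathcal O)
$$

for all measurable $\mathcal O$, which is the required stability. The conditional means are finite because the prior means are. ∎

Given $Z$, draw independent copies $\omega_i'$ of the $\omega_i$. A prime marks a quantity computed from $(\omega_i',Z)$. Let $D_i(j)$ be agent $i$'s total demand in the first $j$ slots of the window.

*Theorem 3:* There is an absolute constant $C_0\ge4$ with the following property. Consider any $\epsilon$-differentially private algorithm run on the random demands above. Fix an agent $i$ and a number $z\ge1$ with $C_0z^2\le k/4$. Let $j$ be an independent uniform slot. Then, with probability at least $3/4$ over $(j,Z)$,

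$$
\mathbb P\big(D_i(j)-D_i'(j)\ge z\sigma\mid Z\big)\ge e^{-C_0z^2}.\tag{14}
$$

*Proof:* Form $\Delta$ from $\theta_i,\theta_i'$ as in Lemma 3, with $\beta=3\epsilon$. We have $r\le k/\epsilon$ and $r^2K/40\ge c_1\sigma^2$ for an absolute constant $c_1\in(0,1]$. Put $s=2z/c_1$. If $C_0$ is large enough, then $s\le\sqrt k/36$, so Lemma 3 applies with $\lambda=s/\sigma$. Except with probability $1/16$ over $(j,Z)$,

$$
\mathbb E\big[e^{s\Delta(j)/\sigma}\mid Z\big]\ge e^{c_1s^2}=e^{2sz}.\tag{15}
$$

The auxiliary release estimates the $j$th prefix sum of $\theta_i$ with an error distributed as $\zeta_i(j)$. The same is true for $\theta_i'$, because $(\theta_i',Z)$ and $(\theta_i,Z)$ have the same law. The difference of the two errors is $\pm\Delta(j)$. The Cauchy–Schwarz inequality and Lemma 1 give $\mathbb E\,e^{2s\Delta(j)/\sigma}\le e^{8000s^2}$. By Markov's inequality, except with probability $1/16$,

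$$
\mathbb E\big[e^{2s\Delta(j)/\sigma}\mid Z\big]\le16e^{8000s^2}.\tag{16}
$$

Let $p=\mathbb P(\Delta(j)\ge z\sigma\mid Z)$. When (15) and (16) hold, the Cauchy–Schwarz inequality gives

$$
e^{2sz}\le e^{sz}+\big(16e^{8000s^2}p\big)^{1/2}.
$$

Since $sz\ge1$, it follows that $p\ge e^{-8000s^2}/16\ge2e^{-C_0z^2}$ for large enough $C_0$.

Finally, $D_i(j)-D_i'(j)=\Delta(j)$ unless a coordinate of $\theta_i$ or $\theta_i'$ exceeds $R$ in absolute value. That event has probability at most $4Ne^{-k}$. Except with probability $1/16$, its conditional probability is at most $64e^{-7k/8}\le e^{-C_0z^2}$. Subtracting it from $p$ proves (14). The three exceptional events have total probability at most $3/16$. ∎

### C. The storage that every algorithm needs

Let $t_0$ be the period before the window, and let $t_j$ be the last period of slot $j$. Between these times agent $i$'s load and battery draw the energy

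$$
X_i=D_i(j)+\ell_i(t_j)-\ell_i(t_0).
$$

Put $Y_i=X_i-X_i'$. By Assumption 1 and Lemma 4, the $Y_i$ are independent and symmetric given $(j,Z)$. Moreover, $Y_i\ge D_i(j)-D_i'(j)-4b$.

*Lemma 5:* Let $z\ge\max\{1,8b/\sigma\}$ and $2C_0z^2\le q\le k/4$. For a sufficiently small absolute constant $c$, put

$$
\Lambda=c\,\sigma\max\big\{\sqrt{nq}\,e^{-C_0z^2},\ \min\{\sqrt{nq},\,q/z\}\big\}.
$$

With probability at least $1/2$ over $(j,Z)$, we have $\mathbb P(\sum_iY_i\ge\Lambda\mid Z)\ge2e^{-q}$.

*Proof:* Fix $y\ge z$ with $C_0y^2\le k/4$. Call agent $i$ *good* if

$$
\mathbb P(Y_i\ge y\sigma/2\mid Z)\ge e^{-C_0y^2}.
$$

By Theorem 3 and Markov's inequality, with probability at least $1/2$ there are at least $n/2$ good agents. We work given such a pair $(j,Z)$. Any sum of the $Y_i$ is nonnegative with probability at least $1/2$. Also $e^{-q/2}/2\ge2e^{-q}$, since $q\ge8$. It suffices to treat the two terms of the maximum separately.

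For the second term, take $y=\max\{z,\sqrt{q/(2C_0n)}\}$. Then $x=q/(2C_0y^2)$ lies in $[1,n]$. Choose $m=\lceil x/2\rceil\le x$ good agents. With probability at least $e^{-q/2}/2$, each of them has $Y_i\ge y\sigma/2$ and the remaining sum is nonnegative. In that event,

$$
\sum_iY_i\ge\frac{q\sigma}{8C_0y}\ge c\,\sigma\min\{\sqrt{nq},\,q/z\}.
$$

For the first term, take $y=z$ and $p=e^{-C_0z^2}$. If $np<2q$, then $\sqrt{nq}\,p\le\sqrt2\min\{\sqrt{nq},q/z\}$, and the preceding case suffices.

Otherwise, split the good agents into $m=\lfloor q/8\rfloor$ groups, each of size at least $n/(4m)$. In each group, the number of agents with $|Y_i|\ge\sigma/2$ has mean at least $np/(2m)\ge8$. By Chebyshev's inequality, this number is at least $np/(4m)$ with probability at least $1/2$.

Given the absolute values, a group sum is a sum with independent uniform signs. Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, it is at least half its standard deviation with probability at least $3/32$.

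Each group sum is therefore at least $(\sigma/8)\sqrt{np/m}$ with probability at least $3/64>e^{-4}$. By independence, with probability at least $e^{-4m}/2\ge e^{-q/2}/2$,

$$
\sum_iY_i\ge\frac\sigma8\sqrt{npm}\ge\frac\sigma{32}\sqrt{nq}\,p.\qquad∎
$$

*Theorem 4:* There are absolute constants $c,C$ such that, if $Cb<\sigma\sqrt k$ and $B\le c\,\sigma\Phi(Cb/\sigma)$, then every $\epsilon$-differentially private algorithm has $w>\delta\sqrt n\,e^{-k}$. Together with Theorems 1 and 2, this proves (1).

*Proof:* Take $C=8\sqrt{8C_0}$, $z=\max\{1,8b/\sigma\}$ and $q=k/4$. Then $C_0z^2\le k/8$, so Lemma 5 applies. Its threshold satisfies

$$
\Lambda\ge c\,\sigma\Phi(Cb/\sigma),\qquad\Lambda\ge c\,\sigma\sqrt{nk}\,e^{-k/8}.\tag{17}
$$

When $z=1$, the first inequality follows from $\Phi\le\sqrt{nk}$. Otherwise it follows by comparing terms. It thus suffices to treat $B\le\Lambda/8$.

Let $G$ be the total generation in periods $t_0+1,\dots,t_j$. It is determined by $Z$. Let $U$ be the sum of $|u(t)|$ over the window. By (3),

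$$
U\ge\Big(\Big|G-\sum_iX_i\Big|-2B\Big)_+.
$$

The right side keeps its law when every $X_i$ is replaced by $X_i'$. The triangle inequality and Lemma 5 give

$$
2\,\mathbb EU\ge\mathbb E\Big(\Big|\sum_iY_i\Big|-4B\Big)_+\ge\frac\Lambda2e^{-k/4}.
$$

This holds in every window. The supremum over demand profiles is at least the average over our random profile. Using (13) and (17), and restoring $\delta$, we obtain

$$
w\ge\frac{\Lambda e^{-k/4}}{4L}\ge c\,\delta\sqrt n\,k^2e^{-5k/8}>\delta\sqrt n\,e^{-k}.\qquad∎
$$

*Remark 1:* The proof uses only demands in $\{0,\delta\}$. It remains valid if the graph is complete and each agent knows its own future demands. It also covers agents that privately shed load or deviate from the dispatch, provided the absolute amounts are added to $|u(t)|$. By the triangle inequality, moving those amounts to the common bus cannot increase the total.

## VI. Consequences

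Evaluating (1) gives the following regimes.

| Local storage $b$ | Least shared storage $B^\star(b)$ |
|---|---|
| $0\le b\le(\delta/\epsilon)k^{3/2}$ | $\asymp(\delta/\epsilon)\sqrt n\,k^2$ |
| $C(\delta/\epsilon)k^{3/2}\sqrt{\ln n}\le b\le c(\delta/\epsilon)k^2$, with $n\ge k$ | $\asymp(\delta/\epsilon)^2k^4/b$ |
| $b\ge C(\delta/\epsilon)k^2$ | $0$ |

Local batteries smaller than $\sigma$ save at most a constant factor of shared storage. In the second regime, the shared storage no longer grows with the network. Removing it altogether requires $b\ge c(\delta/\epsilon)k^2$. Letting $k\to\infty$ shows that no finite storage achieves $w=0$.

The same tail bound applies to distributed continual counting.

*Corollary 1:* Let $T=\lfloor e^k\rfloor$. Suppose the cumulative total demand at each time $t\le T$ is estimated from the transcript of an $\epsilon$-differentially private algorithm, with error $E(t)$. Under Assumptions 1 and 2:

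- (i) For every $q\in[2C_0,k/4]$, some demand profile and some $t\le T$ satisfy $\mathbb P\big(|E(t)|\ge c\sigma\sqrt{nq}\big)\ge e^{-q}/2$.
- (ii) Some demand profile satisfies $\mathbb P\big(\max_{t\le T}|E(t)|\ge c\sigma\sqrt{nk}\big)\ge1/4$.

Both thresholds are optimal up to constant factors. In particular, the optimal worst-case mean square error is of order $n(\delta/\epsilon)^2\ln^3T$, and the optimal maximum error is of order $\sqrt n\,(\delta/\epsilon)\ln^2T$.

*Proof:* Apply Lemma 5 with $b=0$ and $z=1$, so that $\Lambda\ge c\sigma\sqrt{nq}$. In the first window, $\sum_iY_i$ is the difference of two identically distributed errors. This proves (i).

For (ii), take $q=k/4$. Let $Z_a$ be the information $Z$ for window $a$. Let $\mathcal E_a$ be the event that the error changes by at least $\Lambda/2$ between the start of window $a$ and the end of one of its slots. The earlier events $\mathcal E_{a'}$ are determined by $Z_a$. By Lemma 5, $\mathbb P(\mathcal E_a\mid Z_a)\ge e^{-k/4}$ with probability at least $1/2$.

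By (13) and Assumption 2, the horizon contains at least $e^{k/2}/2$ windows. Let $p$ be the probability that some $\mathcal E_a$ occurs among them. Decomposing by the first occurrence gives

$$
1\ge p\ge\tfrac12e^{k/2}\,e^{-k/4}\,(1/2-p).
$$

Hence $p\ge1/4$. On any $\mathcal E_a$, the maximum error is at least $\Lambda/4$.

For the upper bounds, summing the announcements of Algorithm 1 gives $E(t)=\sum_i\zeta_i(t)$. Lemma 1 with $s=\sqrt{q/n}/9$ yields $\mathbb P(|E(t)|\ge C\sigma\sqrt{nq})\le e^{-2q}$ for $1\le q\le k$. A union bound with $q=k$ controls the maximum, and $\mathbb E\,E(t)^2\le Cn\sigma^2$. ∎

## VII. Conclusion

For one resource with ideal batteries and message-only coordination, we have characterized, up to constant factors, the local and shared storage needed to track changing demands indefinitely under pure differential privacy. Tree noise, absorbed locally first and by the shared battery afterwards, attains the trade-off. No interactive algorithm improves on it by more than constant factors.

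The constants, including $k_0$, are very large, so (1) is a scaling law and not a numerical sizing rule. Sharp constants, approximate privacy, battery losses and feedback from physical measurements of the imbalance are not treated here.
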